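# Private Domain Adaptation with Smooth Losses: Discrepancy and Privacy Cost Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a private target sample often also has a public sample from a nearby source domain. For Lipschitz and smooth losses, Bassily, Cortes, Mao and Mohri gave a private adaptation algorithm whose squared gradient mapping is of order $\rho=\sqrt d/(n\varepsilon)$, however small the labeled discrepancy $\Delta$ may be. We show that, for small $\Delta$, the optimal error is governed by the product of the discrepancy and the privacy cost. We prove a lower bound of this form and match it, up to logarithms, in two settings. The first is pure privacy, for all Lipschitz and smooth losses and all parameter values. The second is approximate privacy, for losses with bounded Hessian trace, such as generalized linear models, on a sufficiently large domain. The optimal error can be polynomially smaller than what either sample allows alone. We also give an example where our private algorithm polynomially outperforms every sample reweighting, even with non-private, oracle-chosen weights.

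## 1 Introduction

Sensitive data is often scarce, while public data from a related domain is plentiful. Supervised domain adaptation seeks to combine the two. Its guarantees are commonly expressed through the *labeled discrepancy* $\Delta$, the largest gap between the source and target losses of a predictor (Mohri and Muñoz Medina, 2012).

Bassily, Cortes, Mao and Mohri (2023), henceforth BCMM, made the reweighting method of Awasthi et al. (2023) differentially private. For $G$-Lipschitz, $\beta$-smooth losses, their Section 5 bounds the squared gradient mapping by $\tilde O(\rho)$, with $G$, $\beta$ and the domain radius treated as constants. Here $\rho=\sqrt d/(n\varepsilon)$ and $n$ is the private sample size. This bound does not improve as the source approaches the target. How much is a nearby source actually worth?

The public sample alone gives error $O(\beta\Delta)$. The private sample alone cannot give less than $\Omega(G^2\rho^2)$. We show that the two together can give $\beta\Delta\rho$, and no less, throughout the range $\Delta\le G^2\rho/\beta$.

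**Contributions.**

- We prove a lower bound for all private algorithms and all public sample sizes (Theorem 1).
- Under pure privacy, we match it in every parameter, up to logarithms (Theorem 2).
- Under approximate privacy, we match it for losses with bounded Hessian trace on large domains, for both the empirical and the population loss (Theorem 4).
- Without the trace condition, we obtain $\tilde O(\beta\Delta\rho^{2/3})$ on $\mathbb R^d$ (Theorem 5). This identifies the sample size at which private data starts to help, but leaves the exponent open.
- We give an example where every reweighting has excess risk $\Omega(1/n)$, while our private algorithm has excess risk $\tilde O(n^{-3/2})$ (Theorem 6).

The algorithms rest on one observation. Small discrepancy makes the source reliable for the *smoothed* target gradient. The private sample is then needed only for the difference between the gradient and its smoothed version. The sensitivity of that difference depends on the smoothing scale and not on $G$.

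**Related work.** Without public data, Arora et al. (2023) and Tran and Cutkosky (2022) improved the squared gradient norm to $\tilde O(\rho^{4/3})$. The closest result to ours is the warm-start bound of Lowy, Ullman and Wright (2024). Started from a source minimizer, it gives the squared rate $\tilde O(G^2\rho^2+(G\beta\Delta)^{2/3}\rho^{4/3})$. Thus these bounds and the public-only bound all remain above $\min\{\beta\Delta,G^2\rho^2\}$. Where these two terms are equal, our rate is smaller by a factor $\rho$.

Ullah et al. (2024) showed that combining public and private samples from one distribution does not improve on simple baselines in convex optimization. Setlur, Thaker and Ullman (2025) proved similar results under shift, for Gaussian mean estimation and regression. Our results show that this conclusion fails for general smooth losses under a discrepancy assumption. Ganesh et al. (2023) built a specific non-convex problem where public pretraining helps, whereas our gain holds over a whole class and persists under strong convexity. Woodworth et al. (2023) use a proxy with similar Hessians to accelerate optimization, but retain the usual dependence on gradient noise.

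Balancing a finite difference against a smoothness bound goes back to Landau (1913) and Stechkin (1967). Other borrowed tools are credited where they are used.

Section 2 fixes notation and Section 3 states the lower bound. Sections 4 and 5 give the algorithms, and Section 6 treats reweighting. Proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal W=\{w\in\mathbb R^d:\|w\|\le\Lambda\}$, with $\Lambda\in(0,\infty]$. Each loss $\ell(\cdot,z)$ is twice continuously differentiable, with $\|\nabla^2\ell\|\le\beta$ on $\mathbb R^d$ and $\|\nabla\ell\|\le G$ on $\mathcal W$. Convexity is not assumed. We write $\lesssim$ for inequality up to a universal constant, and $\tilde O$ hides powers of $\log(2nd/\delta)$.

**Discrepancy.** Let $L_\mu(w)=\mathbb E_{z\sim\mu}\ell(w,z)$ and $\mathrm{dis}(\mu,\mu')=\sup_{\mathcal W}|L_\mu-L_{\mu'}|$.

**Learning scenario.** The learner has $m$ public points with empirical distribution $\hat P$, $n$ private points, and a bound $\Delta>0$. It is promised that the source $P$ and the target $Q$ satisfy $\mathrm{dis}(P,Q)\le\Delta$. We write $L=L_Q$ and consider two problems.

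- In the *empirical problem*, $P=\hat P$ and $Q$ is the empirical distribution of the private sample.
- In the *statistical problem*, the private points are i.i.d. from $Q$, and we condition on the public sample.

Let $\eta=\sup_{\mathcal W}\|\nabla L_{\hat P}-\nabla L_P\|$ be the public sampling error. It is zero in the empirical problem. For i.i.d. public points and finite $\Lambda$, it tends to zero as $m$ grows. We denote by $w_0$ a minimizer of $L_{\hat P}$ on $\mathcal W$, assumed to exist. We study accuracy and do not charge for computing $w_0$.

**Privacy.** We require $(\varepsilon,\delta)$-differential privacy (DP) under replacement of one private point, on all inputs, whether or not the promise holds. Throughout, $\varepsilon\le1$. The relevant rates are
$$\kappa=\min\Big\{1,\frac d{n\varepsilon}\Big\},\qquad \rho_{\rm emp}=\min\Big\{1,\frac{\sqrt d}{n\varepsilon}\Big\},\qquad \rho_{\rm stat}=\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\Big\}.$$

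**Gradient mapping.** Define
$$\mathcal G_g(w)=\beta\big(w-\mathrm{Proj}_{\mathcal W}(w-g/\beta)\big),\qquad \mathcal G(w)=\mathcal G_{\nabla L(w)}(w).$$
The error of an output $\hat w\in\mathcal W$ is $\mathbb E\|\mathcal G(\hat w)\|^2$. Standard properties of projections give, for $w\in\mathcal W$,
$$\|\mathcal G_g(w)-\mathcal G_{g'}(w)\|\le\|g-g'\|,\qquad g\cdot\mathcal G_g(w)\ge\|\mathcal G_g(w)\|^2,\tag{1}$$
and show that $\mathcal G$ is $3\beta$-Lipschitz.

BCMM apply this criterion to a joint objective in $w$ and the inverse sample weights. Its gradient vanishes as all inverse weights grow, so a lower bound requires fixing the weights. We therefore measure stationarity for the target loss.

Our empirical upper bounds do transfer to their objective. Keep their reference weights, with mixture parameter $\alpha$, and apply our results to the loss $\alpha L_{\hat P}+(1-\alpha)\ell$. By their gradient bounds, the weight coordinates add only $O(m^{-3}+n^{-3})$ for fixed loss range and hyperparameters.

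## 3 Lower bound for private adaptation

Define
$$\Phi(\rho)=\min\Big\{G^2\rho^2,\ \ \beta^2\Lambda^2,\ \ \beta\Delta\rho+\frac{\Delta^2}{\Lambda^2}\Big\}.$$

**Theorem 1.** *Fix $G,\beta,\Lambda,\Delta,d,m,n,\varepsilon$ and $\delta\le1/(50n)$. In each of the following cases there is a loss for which every algorithm has worst-case error at least a universal constant times the stated quantity:*

1. *$\Phi(\kappa)$, for $\varepsilon$-DP in the empirical problem;*
2. *$\Phi(\rho_{\rm emp})$, for $(\varepsilon,\delta)$-DP in the empirical problem;*
3. *$\Phi(\rho_{\rm stat})$, for $(\varepsilon,\delta)$-DP in the statistical problem.*

*The loss is a regularized generalized linear loss, and the source is a known point mass. If $G\ge2\beta\Lambda$, the loss is also $\beta/4$-strongly convex on $\mathcal W$.*

The construction alters a fraction $\rho$ of the target by bumps of slope $a$ and width about $a/\beta$. This moves the gradient by $\rho a$, but moves the loss by only about $\rho a^2/\beta$. Setting the latter equal to $\Delta$ gives $(\rho a)^2\approx\beta\Delta\rho$.

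## 4 Optimal adaptation under pure privacy

For $h\le\Lambda$, $w\in\mathcal W$ and a unit vector $v$, put $w^h=(1-h/\Lambda)w$ and
$$T_{w,v}f=v\cdot\nabla f(w)-\frac{f(w^h+hv)-f(w^h)}h .$$
The segment from $w^h$ to $w^h+hv$ lies in $\mathcal W$, within distance $2h$ of $w$. Hence
$$|T_{w,v}f|\le2h\sup\|\nabla^2f\|.\tag{2}$$
We estimate $v\cdot\nabla L(w)$ by
$$A(w,v)=v\cdot\nabla L_{\hat P}(w)+T_{w,v}(L-L_{\hat P})$$
and use the exponential mechanism (McSherry and Talwar, 2007).

**Algorithm 1.**

1. Set $h=\min\{\Lambda,\sqrt{\Delta/(\beta\kappa\log(e/\kappa))}\}$ and $U=\{w\in\mathcal W:\|w-w_0\|\le h\}$.
2. Define $s(w)=\inf_{g\in\mathbb R^d}\big\{\|\mathcal G_g(w)\|+\sup_{\|v\|=1}|A(w,v)-v\cdot g|\big\}$.
3. Return $\hat w\in U$ with density proportional to $\exp(-n\varepsilon s(w)/(8\beta h))$.

**Theorem 2.** *Algorithm 1 is $\varepsilon$-DP. In the empirical problem,*
$$\mathbb E\|\mathcal G(\hat w)\|^2\lesssim\beta\Delta\kappa\log(e/\kappa)+\Delta^2/\Lambda^2 .$$
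*For $\Lambda<\infty$, the minimax error under $\varepsilon$-DP equals $\Phi(\kappa)$, up to a factor $O\big(\log(e/\kappa)+\log^2(e+\beta\Lambda/(G\kappa))\big)$.*

## 5 Adaptation under approximate privacy

In this section, $\rho$ denotes $\rho_{\rm emp}$ or $\rho_{\rm stat}$, according to the problem. We assume $n\ge6$, $\rho<1$ and $0<\delta<1$.

Let $\gamma=4\sqrt{\log(2/\delta)}/\varepsilon$. Consider a statistic with $\ell_2$-sensitivity $S$, released with $\mathcal N(0,N\gamma^2S^2I)$ noise. We say that this release costs $1/N$ *units*. By composition for zero-concentrated DP (Bun and Steinke, 2016), adaptive releases costing two units in total are $(\varepsilon,\delta)$-DP.

We first reduce the problem to estimating a single gradient. The reduction adapts SPIDER (Fang et al., 2018) and its private versions (Arora et al., 2023).

**Lemma 3.** *Suppose $g_0$ has been released, using only the first $\lfloor n/2\rfloor$ private points in the statistical problem. At the cost of one more unit, one can return $\hat w$ with*
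$$\mathbb E\|\mathcal G(\hat w)\|^2\lesssim\mathbb E\|g_0-\nabla L(w_0)\|^2+\eta^2+\tilde O(\beta\Delta\rho)$$
*and $\|\hat w-w_0\|\le\sqrt{n\Delta/\beta}$.*

**Losses with bounded Hessian trace.** Let
$$\tau=\sup_{w,z,z'}|\operatorname{tr}\nabla^2\ell(w,z)-\operatorname{tr}\nabla^2\ell(w,z')|,\qquad k=1+\min\{\tau/\beta,\sqrt d\}.$$
Suppose the loss is a common regularizer plus a $\beta$-smooth function of $w\cdot x$. Then the data-dependent Hessian has rank at most one, so $k\le3$. This covers logistic regression, non-convex generalized linear models, and the loss in Theorem 1.

Write $f_\sigma(w)=\mathbb Ef(w+\sigma Z)$ with $Z\sim\mathcal N(0,I)$, the usual Gaussian smoothing (Nesterov and Spokoiny, 2017).

**Algorithm 2.**

1. Set $\lambda=1+2\sqrt{\log n}$, $\ \sigma=\min\{\sqrt{\Delta/(k\beta\rho)},\,\Lambda/(d+2\lambda)\}$ and $w_c=(1-\lambda\sigma/\Lambda)w_0$.
2. Let $V(z)=\nabla\ell(w_0,z)-\nabla\ell_\sigma(w_c,z)$. At the cost of one unit, release its average over the first $n'$ private points, using the sensitivity bound $2\beta(\lambda+k)\sigma/n'$. Here $n'=n$ in the empirical problem and $n'=\lfloor n/2\rfloor$ in the statistical problem.
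3. Add $\nabla(L_{\hat P})_\sigma(w_c)$ to obtain $g_0$, and apply Lemma 3.

**Theorem 4.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. In both problems,*
$$\mathbb E\|\mathcal G(\hat w)\|^2=\tilde O\big(k\beta\Delta\rho+d^2\Delta^2/\Lambda^2\big)+O(\eta^2).$$
*In particular, for losses with $k\le3$, the minimax error is $\tilde\Theta(\beta\Delta\rho)$ whenever $\Delta\le G^2\rho/\beta$, $\ \Lambda^2\ge d^2\Delta/(\beta\rho)$ and $\eta^2\le\beta\Delta\rho$.*

In fixed dimension, $k$ is bounded for every smooth loss. For example, fix $d,\varepsilon,G,\beta,\Lambda$, take $\Delta=1/n$, and let public data be abundant. Either sample alone gives population error of order $1/n$. Together they give $\tilde\Theta(n^{-3/2})$.

**General smooth losses.** When $k\approx\sqrt d$, Theorem 4 improves on the public-only error $\beta\Delta$ only if $n\varepsilon\gg d$. The next result lowers this requirement. Its algorithm repeatedly shrinks the smoothing distribution, using the privacy noise itself as smoothing.

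**Theorem 5.** *For the empirical problem with $\mathcal W=\mathbb R^d$, there is an $(\varepsilon,\delta)$-DP algorithm with error $\tilde O(\beta\Delta\rho^{2/3})$ for every $\beta$-smooth loss.*

Suppose in this setting that $G^2\ge\beta\Delta$. By Theorems 1, 2 and 5, the private sample starts to improve on $\beta\Delta$ at $n\varepsilon\approx\sqrt d$ under approximate privacy and at $n\varepsilon\approx d$ under pure privacy, up to logarithms.

## 6 Limits of sample reweighting

Call $w$ a *reweighted solution* if it is a stationary point of $\sum_{i=1}^{m+n}q_i\ell(\cdot,z_i)$ for some nonzero $q\ge0$. The weights may depend on both samples, on $w$, and even on $Q$. This includes every minimizer with nonzero weights of the joint objective that BCMM take as their benchmark.

**Theorem 6.** *Fix $\varepsilon$ and let $n$ be large. There is a statistical problem on $\mathbb R^d$, with $d=O(n\log n)$, $G=6$, $\beta=2$ and $\Delta=1/n$, such that:*

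1. *with probability at least $1-1/n$, every reweighted solution has excess target risk at least $1/(48n)$;*
2. *Algorithm 2 has expected excess target risk $\tilde O(n^{-3/2}/\varepsilon)$.*

## 7 Conclusion

For smooth losses, a nearby public source multiplies the privacy cost by the discrepancy. This product rate is optimal under pure privacy, and under approximate privacy for bounded Hessian trace on large domains. Reweighting cannot attain it in general.

Some cases remain open under approximate privacy. For unrestricted Hessians on $\mathbb R^d$ and small $\Delta$, we place the empirical error only between $\beta\Delta\rho$ and $\tilde O(\beta\Delta\min\{\sqrt d\,\rho,\rho^{2/3}\})$. Our bounds also need not match on small domains or when $\Delta\gg G^2\rho/\beta$.

## Appendix A. Proofs of Section 3

### A.1 Reduction to mean estimation

Let $\varphi$ be the odd function whose derivative is $1$ on $[0,1]$, $\cos^2(\pi(t-1)/4)$ on $[1,3]$, and $0$ on $[3,\infty)$. It is $C^2$ and nondecreasing, with $|\varphi(t)|\le\min\{2,|t|\}$ and $|\varphi''|\le1$.

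Fix $p\in(0,1]$ and set
$$a=\frac18\min\Big\{G,\ \frac{\beta\Lambda}p,\ \max\Big(\sqrt{\frac{\beta\Delta}p},\frac\Delta{p\Lambda}\Big)\Big\},\qquad h=\frac{4a}\beta,\qquad H=\frac G{2\beta}\ge h .$$
Let $r(t)=\frac{\beta H}2\varphi(t/H)$ and $R(w)=\int_0^{\|w\|}r(t)\,dt$. For $\|x\|\le1$, define
$$\ell(w,x)=R(w)+ah\,\big(2+\varphi(x\cdot w/h)\big).$$

We have $\|\nabla R\|\le G/2$ and $0\preceq\nabla^2R\preceq\frac\beta2I$, with $R(w)=\beta\|w\|^2/4$ for $\|w\|\le H$. The second term has gradient norm at most $G/8$ and Hessian norm at most $\beta/4$. This gives the required Lipschitz, smoothness and strong convexity properties.

Let $P$ be the point mass at $0$. Call $Q$ *$p$-balanced* if it is a mixture that gives weight at least $1-p$ to a law invariant under $x\mapsto-x$. Since $\varphi$ is odd, such a target satisfies
$$\mathrm{dis}(P,Q)\le pa\min\{2h,\Lambda\}\le\Delta,\qquad\|\nabla L-\nabla R\|\le pa .$$

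The function $t-r(t)/\beta$ is increasing. For finite $\Lambda$, we also have $r(\Lambda)\ge\min\{\beta\Lambda/2,G/4\}\ge pa$. Hence $w-\nabla L(w)/\beta\in\mathcal W$ for all $w\in\mathcal W$, and so $\mathcal G=\nabla L$.

Let $\bar x$ be the mean of $Q$. If $\|w\|\le h$, then $\nabla L(w)=\beta w/2+a\bar x$. Otherwise,
$$\|\nabla L(w)\|\ge r(h)-pa\ge a\ge a\|\bar x\|.$$
Given an output $\hat w$, define $\hat x=-\beta\hat w/(2a)$ if $\|\hat w\|\le h$, and $\hat x=0$ otherwise. This estimator inherits the privacy guarantee and satisfies
$$\|\mathcal G(\hat w)\|\ge a\|\hat x-\bar x\|.$$

Now $(pa)^2\ge\Phi(p)/128$, and $\Phi$ is nondecreasing with $\Phi(c\rho)\ge c^2\Phi(\rho)$ for $c\le1$. It therefore suffices to force
$$\mathbb E\|\hat x-\bar x\|^2\gtrsim p^2\tag{3}$$
on some $p$-balanced target, with $p$ at least a constant times the relevant rate.

### A.2 Proof of Theorem 1

**Pure privacy.** We use a packing argument (Hardt and Talwar, 2010). Let $j=\min\{n,\lfloor d/\varepsilon\rfloor\}$ and $p=j/n\ge\kappa/2$. Choose $8^d$ points $v$ in the unit ball at mutual distances at least $1/8$. Let $S_v$ consist of $j$ copies of $v$ and $n-j$ zeros.

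The events $\{\|\hat x-pv\|<p/16\}$ are disjoint, so one of them has probability at most $8^{-d}$ on the all-zero sample. By group privacy, it has probability at most $(e/8)^d<1/2$ on the corresponding $S_v$. This proves (3).

**Approximate privacy.** We use fingerprinting, as in Bun, Steinke and Ullman (2017). Draw $\theta$ uniformly from $[-1,1]^d$. Draw $s_1,\dots,s_n$ independently from the product law on $\{\pm1\}^d$ with mean $\theta$. Set $x_i=\xi_is_i/\sqrt d$, with $\xi$ chosen as follows.

- In the statistical problem, the $\xi_i$ are independent Bernoulli variables with mean $p=\min\{1,\sqrt d/(5n\varepsilon)\}$.
- In the empirical problem, $\xi$ is a fixed binary vector with $pn=\min\{n,\lfloor\sqrt d/(5\varepsilon)\rfloor\}$ ones. Assume for now that this number is positive.

Let $f$ be $\sqrt d\,\hat x/p$ clipped to $[-1,1]^d$. Condition on $\xi$ and on all coordinates other than $l$, and write $g(\theta_l)=\mathbb E[f_l\mid\theta_l]$. Differentiating the likelihood gives
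$$\mathbb E\Big[f_l\sum_i\xi_i(s_{il}-\theta_l)\,\Big|\,\theta_l\Big]=(1-\theta_l^2)g'(\theta_l).$$
Integrating by parts and summing over $l$, we obtain
$$2\,\mathbb E[\theta\cdot f]=\sum_i\mathbb E[\xi_iY_i],\qquad Y_i=f\cdot(s_i-\theta).$$

Define $Y_i'$ like $Y_i$, but with $s_i$ replaced by an independent copy in the algorithm's input only. Given $\xi$, we have $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le\sqrt d$. Both $|Y_i|$ and $|Y_i'|$ are at most $2d$. Applying privacy to their positive and negative parts gives
$$\mathbb E[Y_i\mid\xi]\le\sinh(\varepsilon)\sqrt d+4d\delta .$$
Thus $2\,\mathbb E[\theta\cdot f]\le pn(1.2\,\varepsilon\sqrt d+4d\delta)\le d/3$.

In both problems, $u=\sqrt d\,\bar x/p$ lies in $[-1,1]^d$ and satisfies $\mathbb E[\theta\cdot u]=\mathbb E\|\theta\|^2=d/3$. Cauchy–Schwarz gives $\mathbb E\|f-u\|^2\ge d/12$, which proves (3).

The remaining empirical case is $\sqrt d<5\varepsilon$. Take $p=1/n\ge\rho_{\rm emp}/5$ and the two neighboring samples whose only nonzero point is $\pm e_1$. On one of them, $\hat x_1$ fails to have the correct sign with probability at least $(1-\delta)/(1+e)>1/4$. This proves (3).

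**Sampling error.** Take $p=1/(4\sqrt n)$ and the two laws on $\{\pm e_1\}$ with means $\pm pe_1$. Both are $p$-balanced. Their $n$-fold products have relative entropy at most $3np^2$, hence total variation distance below $1/2$. On one of them, the sign is therefore wrong with probability at least $1/4$, which again proves (3). Taking the larger of the two values of $p$ for the statistical problem gives part 3. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 2

**Privacy.** By (2), replacing one private point changes each $A(w,v)$ by at most $4\beta h/n$. The same bound holds for $s(w)$. The set $U$ is public, so the exponential mechanism is $\varepsilon$-DP.

**Accuracy of the score.** Under the promise, $|A(w,v)-v\cdot\nabla L(w)|\le2\Delta/h$. By (1),
$$\inf_g\{\|\mathcal G_g(w)\|+\|g-\nabla L(w)\|\}=\|\mathcal G(w)\|.$$
Hence $\big|s(w)-\|\mathcal G(w)\|\big|\le2\Delta/h$.

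**A good point in $U$.** Let $\bar w$ minimize $L(w)+2\Delta\|w-w_0\|^2/h^2$ over $\mathcal W$. Since $L(w_0)\le L(\bar w)+2\Delta$, we have $\bar w\in U$. Optimality gives $\mathcal G_g(\bar w)=0$ for $g=\nabla L(\bar w)+4\Delta(\bar w-w_0)/h^2$. By (1), $\|\mathcal G(\bar w)\|\le4\Delta/h$.

**Utility.** If $\kappa=1$, every point of $U$ has $\|\mathcal G\|\le4\Delta/h+6\beta h$. Otherwise, consider the set $(1-\kappa)\bar w+\kappa U$. It is contained in $U$ and has relative volume $\kappa^d$. On this set, $s\le s_0:=6\Delta/h+6\beta h\kappa$. Therefore, for $t\ge0$,
$$\mathbb P\Big[s(\hat w)>s_0+\frac{8\beta h}{n\varepsilon}\big(d\log(1/\kappa)+t\big)\Big]\le e^{-t}.$$
In both cases,
$$\big(\mathbb E\|\mathcal G(\hat w)\|^2\big)^{1/2}\lesssim\Delta/h+\beta h\kappa\log(e/\kappa).$$
Substituting the value of $h$ proves the displayed bound.

**The other terms of $\Phi$.** We always have $\|\mathcal G\|\le\min\{2\beta\Lambda,G\}$. If $\kappa<1$, we may instead run the exponential mechanism on $\mathcal W$ with score $\|\mathcal G(w)\|$, whose sensitivity is $2G/n$. Shrink $\mathcal W$ toward a minimizer of $L$ by the factor $\min\{1,G\kappa/(\beta\Lambda)\}$. The same volume argument then gives error $O\big(G^2\kappa^2\log^2(e+\beta\Lambda/(G\kappa))\big)$.

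The best of these options can be chosen from the public parameters. Theorem 1 supplies the matching lower bound. ∎

## Appendix C. Proofs of Section 5

Write $D=L-L_{\hat P}=D_1+D_2$, where $D_1=L-L_P$ and $D_2=L_P-L_{\hat P}$. Both terms are $2\beta$-smooth. On $\mathcal W$, we have $|D_1|\le\Delta$ and $\|\nabla D_2\|\le\eta$.

For $f$ of polynomial growth, $\nabla f_\sigma(w)=\mathbb E[f(w+\sigma Z)Z]/\sigma$. Applying Cauchy–Schwarz in each direction gives
$$\|\nabla f_\sigma(w)\|\le\big(\mathbb Ef(w+\sigma Z)^2\big)^{1/2}/\sigma.\tag{4}$$

### C.1 Proof of Lemma 3

Let $K=\lceil1/\rho\rceil\le\min\{n,2/\rho\}$ and $\omega=\sqrt{\beta\Delta/K}$. Given a gradient estimate $g_t$, for $t=0,\dots,K-1$, set
$$v_t=\mathcal G_{g_t}(w_t),\qquad w_{t+1}=w_t-\min\{1,\omega/\|v_t\|\}\,v_t/\beta .$$
Return the iterate with the smallest $\|v_t\|$. All iterates lie in $\mathcal W$. Each step has length at most $\omega/\beta$, which gives the claimed bound on $\|\hat w-w_0\|$.

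**Descent.** Let $E=\max_{t<K}\|g_t-\nabla L(w_t)\|$ and $M=\min_{t<K}\|v_t\|$. If $M>\omega$, smoothness and (1) give
$$\frac{K\omega}\beta\Big(M-E-\frac\omega2\Big)\le L(w_0)-L(w_K)\le2\Delta+\eta\frac{K\omega}\beta .$$
The last inequality uses that $w_0$ minimizes $L_{\hat P}$. So in every case $M\le E+\eta+3\omega$, and
$$\|\mathcal G(\hat w)\|\le2E+\eta+3\omega .$$

Since $\omega^2\le\beta\Delta\rho$, it remains to construct estimates with
$$\mathbb EE^2\lesssim\mathbb E\|g_0-\nabla L(w_0)\|^2+\tilde O(\omega^2).$$
We use the increments $\nabla\ell(w_t,z)-\nabla\ell(w_{t-1},z)$, each of norm at most $\omega$.

**Empirical problem.** Obtain $g_t$ from $g_{t-1}$ by adding the average increment over all private points, released at cost $1/K$. The noise has standard deviation $2\omega\gamma\sqrt K/n$ per coordinate. By Doob's inequality, the largest squared norm of the accumulated noise has expectation at most $16\omega^2\gamma^2K^2d/n^2=\tilde O(\omega^2)$.

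**Statistical problem.** Split the unused points into $K$ batches of size $b=\lfloor n/(2K)\rfloor$. Since $K\le\lceil\sqrt n\rceil$ and $n\ge6$, we have $b\ge n/(4K)$. Estimate increment $t$ by its average over batch $t$. The sampling errors form a martingale, whose largest squared norm has expectation at most $4K\omega^2/b\lesssim\omega^2$.

For privacy, we use tree aggregation (Dwork et al., 2010). Let $J=1+\lceil\log_2K\rceil$. Whenever a dyadic interval of times is completed, release the sum of its batch averages with noise of standard deviation $2\omega\gamma\sqrt J/b$. Let $g_t$ be $g_0$ plus at most $J$ releases whose intervals partition $\{1,\dots,t\}$.

Given the earlier releases, the iterates are fixed. A replaced point thus affects at most $J$ releases, each by at most $2\omega/b$, so the total cost is one unit. The accumulated noise is Gaussian at each time. Its largest squared norm has expectation $O\big((d+\log K)\,\omega^2\gamma^2J^2/b^2\big)=\tilde O(\omega^2)$. ∎

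### C.2 Proof of Theorem 4

**Sensitivity.** Let $f=\ell(\cdot,z)-\ell(\cdot,z')$. The heat equation gives
$$f_\sigma-f=\int_0^\sigma t\,(\operatorname{tr}\nabla^2f)_t\,dt .$$
By (4), the integrand is $\tau$-Lipschitz in $w$, so $\|\nabla f_\sigma-\nabla f\|\le\tau\sigma$. Smoothness also gives the bound $2\beta\sigma\sqrt d$. Since $\|w_c-w_0\|\le\lambda\sigma$, we conclude that
$$\|V(z)-V(z')\|\le2\beta(\lambda+k)\sigma .$$
Together with Lemma 3, this proves privacy.

The error $g_0-\nabla L(w_0)$ is the sum of the bias $-\nabla D_\sigma(w_c)$, the sampling error and the privacy noise. The last two have second moment $\tilde O(k^2\beta^2\sigma^2\rho^2)=\tilde O(k\beta\Delta\rho)$.

**Bias.** The discrepancy is bounded only on $\mathcal W$, so we must control the Gaussian mass outside it. Let $u=\mathrm{dist}(w_c+\sigma Z,\mathcal W)/\sigma$, which is zero if $\Lambda=\infty$. Otherwise, $\lambda\sigma\le\Lambda/2$ and $\sigma d\le\Lambda$, so
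$$\mathbb E\|w_c+\sigma Z\|\le\sqrt{(\Lambda-\lambda\sigma)^2+\sigma^2d}\le\Lambda-(\lambda-1)\sigma .$$
Gaussian concentration then gives $\mathbb P[u>t]\le n^{-2}e^{-t^2/2}$ for $t\ge0$.

Inequality (2) with $h=\sigma$ shows that $\|\nabla D_1\|\le2\Delta/\sigma+4\beta\sigma$ on $\mathcal W$. Also, $\beta\sigma^2\le\Delta/\rho\le n\Delta$. Expanding at the nearest point of $\mathcal W$, we get
$$|D_1(w_c+\sigma Z)|\le\Delta\big(1+6n(u+u^2)\big),\qquad\|\nabla D_2(w_c+\sigma Z)\|\le\eta+2\beta\sigma u .$$
The first quantity has second moment $O(\Delta^2)$, and the second has mean $O(\eta+\Delta/\sigma)$. By (4),
$$\|\nabla D_\sigma(w_c)\|^2\lesssim\frac{\Delta^2}{\sigma^2}+\eta^2\le k\beta\Delta\rho+\frac{(d+2\lambda)^2\Delta^2}{\Lambda^2}+\eta^2 .$$

Lemma 3 now gives the upper bound. Under the additional conditions of the theorem, $\Phi(\rho)\ge\beta\Delta\rho$, so Theorem 1 gives the lower bound for $\delta\le1/(50n)$. ∎

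### C.3 Proof of Theorem 5

Here $|D|\le\Delta$ on all of $\mathbb R^d$. A gradient step of size $1/(2\beta)$ decreases $D$ by at least $\|\nabla D\|^2/(4\beta)$. Hence $\|\nabla D\|\le\Gamma:=\sqrt{8\beta\Delta}$.

For a distribution $\mu$ on $\mathbb R^d$, define
$$e(\mu)=\mathbb E_{x\sim\mu}\nabla D(w_0+x),\qquad r(\mu)=\mathbb E_{x\sim\mu}\|x\| .$$
On all inputs, the statistic $e(\nu)-e(\mu)$ has sensitivity at most $2\beta(r(\nu)+r(\mu))/n$. We will privately find $\mu$ with both $\|e(\mu)\|$ and $r(\mu)$ small, and then release $\nabla D(w_0)-e(\mu)$.

Set
$$T=9\lceil\rho^{-2/3}\rceil,\qquad\zeta=\frac9T,\qquad J=\lceil\log_2(2d)\rceil,\qquad c=\frac n{120\,\beta\gamma\sqrt{2JTd}} .$$
Start from $\mu=\mathcal N(0,c\Delta I)$. It satisfies $r(\mu)\le\sqrt{c\Delta d}$ and, by (4), $\|e(\mu)\|^2\le\Delta/c$. Repeat the following stage $J$ times.

**One stage.** Put $\nu_0=\mu$. For $t=0,\dots,T-1$:

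1. Let $b_t=e(\nu_t)-e(\mu)$. Release $y_t=b_t+s_tZ_t$, where $Z_t$ is standard Gaussian and $s_t=(r(\nu_t)+r(\mu))/(60c\sqrt d)$.
2. Given $y_t$, let $\pi_t$ be the law of $c\,(Uy_t+\sqrt{1-U^2}\,s_tZ')$. Here $U$ is uniform on $[0,1]$ and $Z'$ is an independent standard Gaussian.
3. Set $\nu_{t+1}=(1-\zeta)\nu_t+\zeta\pi_t$.

Then replace $\mu$ by $\mu'=\nu_{t^*}$, with $t^*$ uniform on $\{0,\dots,T-1\}$.

All these distributions depend only on earlier releases and independent randomness. Each release costs $1/(2JT)$, so the stages cost half a unit in total.

**The bias grows only additively.** Condition on everything preceding $Z_t$. Averaged over $Z_t$, a draw from $\pi_t$ has the law of $cUb_t+cs_tZ$. Integrating along the segment, as in Zhang et al. (2020), gives
$$\mathbb E[b_t\cdot e(\pi_t)]=\frac{D_{cs_t}(w_0+cb_t)-D_{cs_t}(w_0)}c\le\frac{2\Delta}c .$$
Also, $b_{t+1}=b_t+\zeta(e(\pi_t)-e(\nu_t))$ and $2b_t\cdot e(\nu_t)\ge\|e(\nu_t)\|^2-\|e(\mu)\|^2$. Therefore
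$$\mathbb E\|b_{t+1}\|^2\le\mathbb E\|b_t\|^2+\zeta\Big(\frac{4\Delta}c-\mathbb E\|e(\nu_t)\|^2+\mathbb E\|e(\mu)\|^2\Big)+4\zeta^2\Gamma^2 .$$
Summing over $t$ and using $b_0=0$, we obtain
$$\mathbb E\|e(\mu')\|^2\le\mathbb E\|e(\mu)\|^2+4\Delta/c+4\zeta\Gamma^2.\tag{5}$$

**The radius contracts.** Write $|X|_2=(\mathbb EX^2)^{1/2}$ and $R=|r(\mu)|_2$. Since $\|b_t\|\le2\Gamma$,
$$|r(\pi_t)|_2\le2c\Gamma+\big(|r(\nu_t)|_2+R\big)/30 .$$
By induction on $t$,
$$|r(\nu_t)|_2\le(1-\zeta)^tR+R/10+3c\Gamma,\qquad|r(\pi_t)|_2\le R/10+3c\Gamma .$$
Moreover, $\mathbb E(1-\zeta)^{2t^*}\le1/(\zeta T)=1/9$. Hence
$$|r(\mu')|_2\le R/2+3c\Gamma.\tag{6}$$

**Final release.** After $J$ stages, (5) and (6) give
$$\mathbb E\|e(\mu)\|^2\lesssim J\big(\Delta/c+\Gamma^2/T\big),\qquad|r(\mu)|_2\le\sqrt{c\Delta}+6c\Gamma .$$
Release $\nabla D(w_0)-e(\mu)$ at the cost of half a unit, and add $\nabla L_{\hat P}(w_0)$ to obtain $g_0$. The noise in this release has second moment
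$$\frac{|r(\mu)|_2^2}{3600\,c^2JT}\lesssim\frac\Delta c+\frac{\Gamma^2}T .$$
Consequently,
$$\mathbb E\|g_0-\nabla L(w_0)\|^2=\tilde O\big(\beta\Delta\rho\sqrt T+\beta\Delta/T\big)=\tilde O(\beta\Delta\rho^{2/3}).$$
One unit has been spent, and Lemma 3 completes the proof. ∎

## Appendix D. Proofs of Section 6

### D.1 Proof of Theorem 6

Let $d=1+\lceil16n\log(2n)\rceil$ and $h=n^{-1/2}$. With $\varphi$ from Appendix A, set $R(w)=\int_0^{\|w\|}2\varphi(t/2)\,dt$. This equals $\|w\|^2/2$ for $\|w\|\le2$, and has gradient norm at least $2$ elsewhere. For $\|x\|\le1$ with $x_1=0$, define
$$\ell(w,x)=2+R(w)+x\cdot w+\|x\|\frac{h^2}2\varphi(w_1/h).$$
This loss is $6$-Lipschitz and $2$-smooth, with $\tau\le1/2$.

Let $P$ be the point mass at $0$, so that $\eta=0$ and $w_0=0$. Let $Q$ be uniform on $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$. Then $L-L_P=\frac{h^2}2\varphi(w_1/h)$, so $\mathrm{dis}(P,Q)\le1/n$.

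**Reweighted solutions.** Let $x^{(1)},\dots,x^{(n)}$ be the private points and let $u$ be their sum. By Hoeffding's inequality and a union bound, with probability at least $1-2ne^{-(d-1)/(8n)}\ge1-1/n$,
$$\tfrac12\le x^{(i)}\cdot u\le\tfrac32\quad\text{for all }i .$$
On this event, $\|u\|^2\le3n/2$.

Normalize the weights to sum to one. Let $t$ be the total private weight, and let $\bar x=\sum_iq_ix^{(i)}$ be the weighted sum of the private points. Then $\bar x\cdot u\ge t/2$, so $\|\bar x\|^2\ge t^2/(6n)$.

A stationary point $w$ of the weighted loss has $\|\nabla R(w)\|\le3/2$, and therefore $\nabla R(w)=w$. Its first coordinate satisfies $|w_1|\le h/2$, so $\varphi'(w_1/h)=1$. It follows that $w=-\bar x-\frac{th}2e_1$, and
$$\|\nabla L(w)\|^2=\|\bar x\|^2+\frac{(1-t)^2}{4n}\ge\frac{t^2+(1-t)^2}{6n}\ge\frac1{12n}.$$
By smoothness, $L(w)-\min L\ge\|\nabla L(w)\|^2/4\ge1/(48n)$.

**Algorithm 2.** Here $k\le2$ and $\rho_{\rm stat}=\tilde O(1/(\varepsilon\sqrt n))$. Theorem 4 gives $\mathbb E\|\nabla L(\hat w)\|^2=\tilde O(n^{-3/2}/\varepsilon)$, and Lemma 3 gives $\|\hat w\|\le1$.

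The function $L$ is $\frac12$-strongly convex on the ball of radius $2$. This ball contains both $\hat w$ and the global minimizer $-\frac h2e_1$. Hence $L(\hat w)-\min L\le\|\nabla L(\hat w)\|^2$, which proves part 2. ∎
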